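# SUBSPACE RECOVERY FROM REPEATED BINARY RULES IN EVERY RANK AND DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unknown $k$-dimensional subspace of $\mathbb R^d$ is observed through $n$ hidden linear rules, each drawn uniformly from the subspace and used to label two Gaussian inputs. The exact asymptotic minimax projector risk was known for fixed $d>k\ge3$. We determine it uniformly over all $d>k\ge1$, assuming only that $n/(dk^2)\to\infty$. This condition is necessary for the risk to be of smaller order than that of a random guess. For $k\ge3$ the Fisher-information formula remains exact throughout this range. At rank two the risk is asymptotic to $4\pi^2(d-2)/\{n\log^2(n/d)\}$. At rank one it is asymptotic to $\kappa_d/n^2$, where $\kappa_d\asymp d^2$ is the second moment of the centroid of a Poisson hyperplane cell. For $k\ge2$, one eigendecomposition and one truncated score correction attain the risk. The rank need not be supplied. When $1\ll k\ll d$, we also find the risk at every sample size, with a sharp recovery threshold at $n=\pi^2dk^2/8$.

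## 1 INTRODUCTION

Suppose that many binary classifiers share a subspace of features, and that each classifier is seen on only two examples. No single classifier can be learned. The subspace can be, because it determines how often the two labels agree. We ask how accurately it can be recovered when the rank is arbitrary and the dimensions may grow with the sample size.

There are two difficulties. In high dimension, a likelihood correction must work from a pilot that is barely consistent. At ranks one and two the experiment is not regular, so the usual information bounds do not apply.

**Previous work.** Our starting point is Anonymous (2026). That paper introduced the paired-rule experiment, computed its likelihood and its Fisher information $\mathcal I_k$, and proved $nR_n^*(d,k)\to(d-k)/\mathcal I_k$ for fixed $d>k\ge3$. It left open the rates at ranks one and two, and efficiency in growing dimension. The plan of correcting a spectral pilot by a truncated, calibrated score comes from that paper. The pilot goes back to Gulluk et al. (2021).

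Niu et al. (2024) and Cai et al. (2026) obtain rates, up to constants, for shared subspaces in regression and classification. The scale $dk^2$ already appears in their bounds. For Gaussian random-effects regression, Yang and Wu (2026) show that information must be evaluated at the scale of the estimation error, and obtain logarithmically corrected rates up to constants. Logarithmic gains and Poisson limits in fixed-dimensional nonregular models are classical (Ibragimov and Has'minskii, 1981). Our rank-one problem is the noiseless perceptron (Opper and Haussler, 1991) with an unknown sign in every pair. Our threshold has the same form as that of the spiked Wigner model of sublinear rank (Husson and Ko, 2022; Pourkamali et al., 2023).

Several methods are borrowed. Stein's identity is used to locate a non-Gaussian subspace by Blanchard et al. (2006), and equivariance is used for subspace lower bounds by Wahl (2023). We bound mutual information by nets and cumulative prediction error, as in Haussler and Opper (1997) and Yang and Barron (1999). The threshold proof is an area argument in the manner of Deshpande and Montanari (2014).

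**Our results.** Uniformly over $d>k\ge1$, as $n/(dk^2)\to\infty$, we prove

$$
R_n^*(d,k)\sim r_n(d,k):=
\begin{cases}
\dfrac{d-k}{n\mathcal I_k},&k\ge3,\\[2mm]
\dfrac{4\pi^2(d-2)}{n\log^2(n/d)},&k=2,\\[2mm]
\dfrac{\kappa_d}{n^2},&k=1.
\end{cases}\tag{1.1}
$$

The earlier theorem is the first line with $d$ and $k$ fixed. For growing sublinear rank we remove the condition on $n$ altogether. Sections 3 and 4 state the theorems and estimators, and the appendices contain the proofs.

## 2 Model and preliminaries

Let $P$ belong to the set $\mathcal P_{d,k}$ of rank-$k$ orthogonal projectors. One observation consists of independent inputs $X,X'\sim N(0,I_d)$ and labels $Y=\operatorname{sgn}(u^\top X)$, $Y'=\operatorname{sgn}(u^\top X')$. The hidden vector $u$ is independent of the inputs and uniform on the unit sphere of $\operatorname{range}(P)$. There are $n$ independent observations.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm. If $\vartheta_i$ are the principal angles between $Q$ and $P$, put

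$$
L(Q,P)=\frac{|Q-P|^2}{2k}=\frac1k\sum_{i=1}^k\sin^2\vartheta_i,\qquad
R_n^*(d,k)=\inf_{\widehat P}\sup_P\mathbb E_PL(\widehat P,P).
$$

Estimators take values in $\mathcal P_{d,k}$ and may be randomized. Throughout,

$$
p=d-k,\qquad \alpha=\frac n{dk^2}.
$$

The letters $c,C$ denote positive absolute constants. Standard Gaussian measure is $\gamma$, and $\varphi,\bar\Phi$ are the standard normal density and upper tail. A uniformly random guess has risk $p/d$.

For $A=[a,b]\in\mathbb R^{k\times2}$, let $\theta\in[0,\pi]$ be the angle between $a$ and $-b$, and set $g(A)=2\theta/\pi$.

**Proposition 2.1** (Likelihood; Anonymous, 2026). *Write $P=UU^\top$ with $U^\top U=I_k$. The matrix $Z=[z,z']=[YX,Y'X']$ is sufficient and has density $g(U^\top Z)$ relative to $\gamma$. Moreover $\mathbb E_Pzz'^\top=\lambda P$, where $\lambda=2/(\pi k)$.*

*Proof.* Given $u$, the vectors $z,z'$ are independent, with density $2\cdot\mathbf 1\{u^\top z>0\}$ and mean $\sqrt{2/\pi}\,u$. The labels are fair signs independent of them. The fraction of rules with $u^\top z>0$ and $u^\top z'>0$ is $\theta/(2\pi)$. Average over $u$. □

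The *moment estimator* is the leading rank-$k$ spectral projector $\operatorname{Top}_k(M)$ of

$$
M=\frac1{2n}\sum_{i=1}^n(z_iz_i'^\top+z_i'z_i^\top).
$$

## 3 Information and minimax risk

For $k\ge3$, the information found by Anonymous (2026) can be written as

$$
\mathcal I_k=\frac1k\,\mathbb E_\gamma\frac{|\nabla g|^2}{g}=\frac{4\,\mathbb E_\gamma[1/\theta]}{\pi k(k-2)},\tag{3.1}
$$

where $\theta$ has density proportional to $\sin^{k-2}\theta$. Thus $c\le k^2\mathcal I_k\le C$, and $k^2\mathcal I_k\to8/\pi^2$ as $k\to\infty$.

For $k=1$, let $\Pi_t$ be the Poisson process of points $(s,\xi)\in\mathbb R\times\mathbb R^{d-1}$ with intensity $2t\varphi(0)\,ds\,\gamma(d\xi)$. The hyperplanes $\{w:s+\xi^\top w=0\}$ form a stationary isotropic tessellation of $\mathbb R^{d-1}$. Let $\mathcal C$ be the cell containing the origin when $t=1$, and define

$$
\kappa_d=\mathbb E\,|\operatorname{centroid}(\mathcal C)|^2.\tag{3.2}
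$$

Lemma A.3 shows that $cd^2\le\kappa_d\le Cd^2$. For $d=2$ the hyperplanes are Poisson points of intensity $2/\pi$ on a line, so $\kappa_2=\pi^2/8$.

**Theorem 3.1** (Exact minimax risk in every rank and dimension). *With $r_n$ as in (1.1),*

$$
\lim_{\alpha_0\to\infty}\ \sup_{d>k\ge1}\ \sup_{n\ge\alpha_0dk^2}\left|\frac{R_n^*(d,k)}{r_n(d,k)}-1\right|=0.
$$

*For $k=2$ the relative error is $O((\log\alpha)^{-1/2})$. For $k\ge3$ and every $n$,*

$$
\frac{d-k}{n\mathcal I_k+2d}\le R_n^*(d,k)\le(1+C\alpha^{-1/11})\frac{d-k}{n\mathcal I_k}.\tag{3.3}
$$

**The lower bounds.** After symmetrization, an accurate estimator is nearly unbiased. For $k\ge3$ this permits a direct Cramér–Rao argument. At rank two it permits averaging: an estimator that beat (1.1) at one sample size would beat it over a long range of larger sample sizes. Its prediction errors would then sum to less mutual information than its final accuracy requires. At rank one we compare with a translation-invariant experiment. Appendix B gives the three arguments.

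**Corollary 3.2** (Range and unknown rank). *Along any sequence, $R_n^*(d,k)=o(p/d)$ if and only if $\alpha\to\infty$. In that case the risk $(1+o(1))r_n(d,k)$, for the loss $|\widehat P-P|^2/(2k)$, is attainable without knowing $k$.*

**Smaller samples.** At large sublinear rank, the information formula stays exact until it reaches the risk of guessing.

**Theorem 3.3** (Recovery threshold). *If $k\to\infty$ and $k/d\to0$, then uniformly in $n\ge1$,*

$$
R_n^*(d,k)=(1+o(1))\min\left\{1,\frac{\pi^2dk^2}{8n}\right\}.
$$

*When $\alpha$ stays bounded, the moment estimator attains this risk.*

The proof is in Appendix D.

## 4 Asymptotically optimal estimators

**Rank at least two.** Let $\sigma(A)$ be the smaller singular value of $A\in\mathbb R^{k\times2}$. For $h>0$ define

$$
\chi_h=\min\left\{1,\Big(\frac{\sigma}{h\sqrt k}-1\Big)_+\right\},\qquad
\psi=\chi_h\nabla\log g,\qquad
j_h=\frac1k\,\mathbb E_\gamma\Big[\chi_h\frac{|\nabla g|^2}{g}\Big],\tag{4.1}
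$$

with $\psi=0$ where $\chi_h=0$. Compute the moment estimator $Q=VV^\top$, $V^\top V=I_k$, from $\lceil\varepsilon n\rceil$ observations. From the other $N$ observations form

$$
T=\frac1{Nj_h}\sum_i(I-Q)Z_i\,\psi(V^\top Z_i)^\top,\tag{4.2}
$$

and let $\widehat P$ project onto the range of $V+T$. With $\ell=\log\alpha$, take

$$
(\varepsilon,h)=(\alpha^{-1/11},\alpha^{-2/11})\quad(k\ge3),\qquad
(\varepsilon,h)=(\ell^{-1},\ell^7\alpha^{-1/2})\quad(k=2).\tag{4.3}
$$

Stein's identity gives the mean of $T$ exactly in terms of a $k\times k$ matrix. This is why the analysis loses no power of the dimension. At rank two the cutoff lies just above the pilot error, which produces $\log(n/d)$ in (1.1).

**Rank one.** Here the optimal estimate imitates the centroid of a Poisson cell. We add artificial inputs to complete the real inputs to a stationary Poisson process. A pilot predicts the missing labels and the unknown signs so well that only $e^{o(d)}$ completions need to be considered. We compute a centroid for each and select one on held-out data. Appendix C.5 gives the construction. We do not claim that it runs in polynomial time.

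## 5 Concluding remarks

Theorem 3.1 gives the minimax risk to first order whenever it is of smaller order than the risk of guessing. For bounded $\alpha$, Theorem 3.3 covers $1\ll k\ll d$. We have not found the limiting risk for bounded $\alpha$ when $k$ is fixed or proportional to $d$, and we have no closed form for $\kappa_d$ when $d>2$. The error exponents are not optimized. All results use Gaussian inputs, uniform rules and noiseless labels.

## AI USE STATEMENT

The results and text were produced by an AI system. The proofs have not been formally verified or refereed.

## REFERENCES

Anonymous. Subspace recovery from repeated binary rules. Submission to ICLR 2027, 2026.

Z. D. Bai and Y. Q. Yin. Convergence to the semicircle law. *Annals of Probability*, 16, 1988.

F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics*, 227, 2011.

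G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, and K.-R. Müller. In search of non-Gaussian components of a high-dimensional distribution. *JMLR*, 7, 2006.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

T. Cai, A. Chakraborty, and S. Kpotufe. The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Communications in Mathematical Physics*, 264, 2006.

Y. Deshpande and A. Montanari. Information-theoretically optimal sparse PCA. *ISIT*, 2014.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 1985.

H. I. Gulluk, Y. Sun, S. Oymak, and M. Fazel. Sample efficient subspace-based representations for nonlinear meta-learning. arXiv:2102.07206, 2021.

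D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics*, 25, 1997.

J. Husson and J. Ko. Spherical integrals of sublinear rank. arXiv:2208.03642, 2022.

I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

X. Niu, L. Su, J. Xu, and P. Yang. Learning with shared representations: Statistical rates and efficient algorithms. arXiv:2409.04919, 2024.

M. Opper and D. Haussler. Generalization performance of Bayes optimal classification algorithm for learning a perceptron. *Physical Review Letters*, 66, 1991.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 1986.

F. Pourkamali, J. Barbier, and N. Macris. Matrix inference in growing rank regimes. arXiv:2306.01412, 2023.

S. J. Szarek. Metric entropy of homogeneous spaces. *Banach Center Publications*, 43, 1998.

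M. Wahl. Van Trees inequality, group equivariance, and estimation of principal subspaces. In *Foundations of Modern Statistics*. Springer, 2023.

K. Yang and Y. Wu. Finite-resolution information in Gaussian covariance sketches. arXiv:2612.16060, 2026.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

## A LIKELIHOOD AND REGULARITY

### A.1 The score field

Let $k\ge2$ and $\rho=\min(|a|,|b|)$. Under $\gamma$, the variables $|a|,|b|,\theta$ are independent. The chi and beta integrals give, for each fixed $q>0$ and uniformly in the integer $k$,

$$
\mathbb E_\gamma\rho^{-q}\le C_qk^{-q/2}\quad(k>q),\qquad
\mathbb E_\gamma\sin^{-q}\theta\le C_q\quad(k>q+1).\tag{A.1}
$$

The singular values of $A$ have product $|a||b|\sin\theta$. The larger lies between $\max(|a|,|b|)$ and $\sqrt2\max(|a|,|b|)$. Together with differentiation of the angle, this gives

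$$
\frac{\rho\sin\theta}{\sqrt2}\le\sigma\le\rho\sin\theta,\qquad |\nabla\theta|^2=|a|^{-2}+|b|^{-2}.\tag{A.2}
$$

The last identity verifies (3.1).

The bounded function $g$ is locally Lipschitz outside two subspaces of codimension $k\ge2$, and $\|\nabla g\|_{3/2}\le C/\sqrt k$. Hence it belongs to the Sobolev space $W^{1,3/2}(\gamma)$. For orthogonal $O$ we have $\nabla g(OA)=O\nabla g(A)$ and $\psi(OA)=O\psi(A)$. Averaging over $O$ shows that, for unit $x\in\mathbb R^k$,

$$
\|x^\top\nabla g\|_{3/2}\le C/k,\qquad \mathbb E_\gamma[\nabla g\,\psi^\top]=j_hI_k.\tag{A.3}
$$

Also $\mathbb E_\gamma[g|\psi|^2]\le kj_h$, because $\chi_h\le1$.

**Lemma A.1.** *We have $|\nabla\log g|\le C/\sigma$. The field $\psi$ is Lipschitz, with derivative bounded by $C\sigma^{-2}\mathbf 1\{\sigma\ge h\sqrt k\}$. For $k\ge3$,*

$$
j_h\ge(1-C\sqrt h)\,\mathcal I_k.\tag{A.4}
$$

*For $k=2$ and $h\le1/16$,*

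$$
j_h\ge\frac{\log^2(1/h)}{\pi^2}-C\log\frac1h,\qquad
\mathbb E_\gamma\frac{\mathbf 1\{\sigma\ge h\}}{\rho\sigma}\le C\log^2\frac1h.\tag{A.5}
$$

*Proof.* The first bound follows from (A.2). The Hessian of $\cos\theta=-a^\top b/(|a||b|)$ has norm at most $C/\rho^2$. Thus $\|\nabla^2\theta\|\le C/(\rho^2\sin\theta)$ and $\|\nabla^2\log g\|\le C/\sigma^2$. Since $\sigma$ is 1-Lipschitz, $|\nabla\chi_h|\le2/\sigma$. The product rule bounds the derivative of $\psi$.

For $k\ge3$, use $1-\chi_h\le(2h\sqrt k/\sigma)^{1/2}$ and (A.1):

$$
\mathcal I_k-j_h\le C\sqrt h\,k^{-3/4}\,\mathbb E_\gamma\rho^{-5/2}\,\mathbb E_\gamma\sin^{-3/2}\theta\le C\sqrt h/k^2.
$$

For $k=2$, the angle is uniform, $\gamma(|a|>r)=e^{-r^2/2}$, and $j_h=(2/\pi)\mathbb E_\gamma[\chi_h|a|^{-2}\theta^{-1}]$. The cutoff equals one when $|a|\le\min(1,|b|)$ and $8h/|a|\le\theta\le1$. Therefore

$$
j_h\ge\frac2{\pi^2}\int_{8h}^1e^{-r^2}\log\frac r{8h}\,\frac{dr}r,
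$$

which gives the first part of (A.5).

For the second part, $\sigma\ge h$ forces $\rho\ge h$ and $\sin\theta\ge h/\rho$. Integrating over $\theta$ bounds the expectation by $C\,\mathbb E_\gamma[\rho^{-2}\log(e\rho/h);\rho\ge h]\le C\log^2(1/h)$. □

### A.2 Comparison of two subspaces

Choose frames $U,V$ of $P,Q$ with $V^\top U=\cos\Theta$, where $\Theta=\operatorname{diag}(\vartheta_i)$. Put

$$
A=U^\top Z,\qquad B=V^\top Z,\qquad \delta=\|Q-P\|=\max_i\sin\vartheta_i.
$$

Under $\gamma$, the pair $(A,B)$ has the law of $(A_0,A_1)$, where $A_t=\cos(t\Theta)G+\sin(t\Theta)G'$ and $G,G'$ are independent standard Gaussian matrices. Each $A_t$ is standard Gaussian. Its velocity is independent of $A_t$ and has independent Gaussian entries of variance at most $(\pi\delta/2)^2$. Integrating along this path, as in Pisier (1986), gives

$$
\|f(A)-f(B)\|_q\le C\delta\|\nabla f\|_q,\qquad q\in\{3/2,3\}.\tag{A.6}
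$$

The bound holds first for smooth $f$, and then for $f\in W^{1,q}(\gamma)$ by density.

### A.3 Divergence at rank two

Write $\mathrm{KL}(P\|Q)$ for the divergence between the laws of one observation.

**Lemma A.2.** *There is an absolute $C_1\ge e^2$ such that, for all $P,Q\in\mathcal P_{d,2}$,*

$$
\mathrm{KL}(P\|Q)\le\Omega(L(Q,P)),\qquad \Omega(x)=\frac{x}{4\pi^2}\log^2\frac{C_1}x.
$$

*The function $\Omega$ is increasing and concave on $[0,1]$.*

*Proof.* Let $a,a'$ be the first columns of $A,B$, with polar angles $\phi,\phi'$, and let $\Delta$ be the angle between them. Under $\gamma$, the negatives of the second columns form an independent copy of $(a,a')$.

As a function of the difference $x\in[-\pi,\pi]$ of the polar angles of $a$ and $-b$, the density $g$ is $2|x|/\pi$. For $q\ne0$, the Fourier coefficients of $g$ and $f=\log g$ are

$$
\widehat g_q=-\frac{4\cdot\mathbf 1\{q\text{ odd}\}}{\pi^2q^2},\qquad
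\widehat f_q=-\frac1{\pi|q|}\int_0^{\pi|q|}\frac{\sin t}t\,dt=-\frac{1+O(1/|q|)}{2|q|}.
$$

Both are nonpositive. Put $\zeta_{qq'}=\mathbb E_\gamma e^{i(q\phi-q'\phi')}$. The angle differences are uniform, so both Fourier series converge in $L^2(\gamma)$. Independence of the columns gives

$$
\mathbb E_\gamma[g(A)\log g(B)]=\sum_{q,q'}\widehat g_q\widehat f_{q'}|\zeta_{qq'}|^2.
$$

Terms with exactly one zero index vanish, and all other off-diagonal terms are nonnegative. Drop them, subtract from $\mathbb E_\gamma[g\log g]=\sum_q\widehat g_q\widehat f_q$, and use $1-|\zeta|^2\le2(1-\operatorname{Re}\zeta)$. We obtain

$$
\mathrm{KL}(P\|Q)\le\frac8{\pi^2}\sum_{q\ge1\text{ odd}}\frac{1+C/q}{q^3}\,\mathbb E_\gamma\min\Big\{\frac{q^2\Delta^2}2,2\Big\}
\le\frac2{\pi^2}\,\mathbb E_\gamma\omega(\Delta).\tag{A.7}
$$

Here $\omega(x)=x^2\log(C_0/x)$, with $C_0$ large enough that $\omega$ also increases on $[0,\pi]$.

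Abbreviate $L=L(Q,P)$. The vectors $S=(a+a')/2$ and $D=(a-a')/2$ are independent. The law of $S$ is at most $(1+CL)\gamma$, and

$$
v:=\mathbb E|D|^2=\sum_{i=1}^2\frac{1-\cos\vartheta_i}2\quad\text{satisfies}\quad\frac L2\le v\le\min\Big\{1,(1+CL)\frac L2\Big\}.
$$

Fix $D$. Let $y=|D|/|S|$, and let $t$ be the angle between $S$ and $D$. If $y<1/2$, then $\Delta\le\tan\Delta=2y\sin t/(1-y^2)$, so

$$
\omega(\Delta)\le4y^2\{\sin^2t\,\log(1/y)+C\}.
$$

The set $\{y\ge1/2\}$ has $\gamma$-measure at most $2|D|^2$. Integration in polar coordinates now gives

$$
\int\omega(\Delta)\,\gamma(dS)\le C|D|^2+2|D|^2\int_{2|D|}^\infty\Big(\log\frac r{|D|}+C\Big)e^{-r^2/2}\frac{dr}r
\le|D|^2\Big(\log_+\frac1{|D|}+C\Big)^2.
$$

We have $|D|\log_+(1/|D|)\le\frac12|D|\log(1/v)+\sqrt v$. By Minkowski's inequality, the right side therefore has mean at most $v\{\frac12\log(1/v)+C\}^2$. Substitution in (A.7) yields

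$$
\mathrm{KL}(P\|Q)\le(1+CL)\frac L{4\pi^2}\log^2\frac CL.
$$

Since $L\log(C/L)$ is bounded, the first factor can be absorbed into $C_1$. Monotonicity and concavity follow by differentiation. □

### A.4 The flat experiment at rank one

In the experiment $\mathcal F_t$, the parameter is $w\in\mathbb R^{d-1}$. One observes the points of $\Pi_t$ with labels $\operatorname{sgn}(s+\xi^\top w)$. The labels identify the cell containing $w$. By stationarity and scaling, its centroid estimates $w$ with error distributed as $\operatorname{centroid}(\mathcal C)/t$.

We use the following net theorem (Blumer et al., 1989). Suppose a class of sets has at most $S$ traces on any $2m$ points, and $m\eta\ge8$. Then $m$ independent samples meet every set in the class of probability greater than $\eta$, except with probability

$$
2S\,2^{-\eta m/2}.\tag{A.8}
$$

Homogeneous halfspaces in $\mathbb R^d$ have at most $(em/d)^d$ traces on $m\ge d$ points.

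**Lemma A.3.** *For $x\ge Cd$, we have $\mathbb P(\sup_{w\in\mathcal C}|w|>x)\le Ce^{-cx}$. The minimax squared-error risk of $\mathcal F_t$ is $\kappa_d/t^2$, and $cd^2\le\kappa_d\le Cd^2$.*

*Proof.* The number of points of $\Pi_1$ with $|s|\le x$ is Poisson with mean greater than $1.5x$. Given their number, these points are iid. If $|w|>x$, each of their hyperplanes separates $w$ from zero with probability at least $\bar\Phi(1)>0.15$. A Poisson tail bound and (A.8), with $m=\lfloor x\rfloor$, give the tail estimate. In particular $\kappa_d\le Cd^2$.

The centroid has constant risk $\kappa_d/t^2$. Conversely, take the uniform prior on a ball. When the observed cell lies inside the ball, the posterior mean is its centroid. Letting the radius tend to infinity at fixed $d,t$ shows that the minimax risk is at least $\kappa_d/t^2$.

Finally, choose $w$ uniformly from an $r/4$-separated set of at least $4^{d-1}$ points in the ball of radius $r$. Its mutual information with the data of $\mathcal F_1$ is at most the expected sum of the label entropies given $\Pi_1$. By concavity of the binary entropy $H_2$, this is at most

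$$
C\int_{\mathbb R}H_2\big(\bar\Phi(|s|/r)\big)\,ds\le Cr.
$$

For $r=cd$ with $c$ small, Fano's inequality gives a decoding error probability of at least $1/4$. Hence $\kappa_d\ge r^2/256$. □

## B PROOF OF THE LOWER BOUNDS

### B.1 Symmetrization

Given an estimator, rotate the data by an independent Haar orthogonal matrix and rotate the estimate back. The resulting estimator $\widetilde P$ has constant risk $R$, no larger than the original maximal risk. Its mean commutes with all orthogonal maps preserving $P$, so it is a combination of $P$ and $I$. Taking traces against these two matrices gives

$$
\mathbb E_P\widetilde P=\beta P+(1-\beta)\frac kdI,\qquad \beta=1-\frac{Rd}p.\tag{B.1}
$$

### B.2 Rank at least three

Let $P_0=\operatorname{diag}(I_k,0)$. Obtain $P_t=U_tU_t^\top$ by rotating $e_i$ towards $e_j$ through angle $t$, where $i\le k<j$. The $k-1$ unchanged rows of $U_t^\top Z$ almost surely have rank two. As observed by Anonymous (2026), $\sqrt{g(U_t^\top Z)}$ is therefore smooth in $t$.

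Its derivative has $L^2(\gamma)$ norm $\sqrt{\mathcal I_k}/2$ for every $t$. Squared Hellinger distance is subadditive over products, so the square roots of the $n$-sample densities are within $t\sqrt{n\mathcal I_k}/2$ in $L^2$. For the entry $S=\widetilde P_{ji}$, (B.1) and Cauchy–Schwarz give

$$
|\beta|\sin t\cos t=|\mathbb E_tS-\mathbb E_0S|\le\frac{t\sqrt{n\mathcal I_k}}2\Big(\sqrt{\mathbb E_tS^2}+\sqrt{\mathbb E_0S^2}\Big).
$$

Let $t\downarrow0$ to get $\mathbb E_0S^2\ge\beta^2/(n\mathcal I_k)$. The loss is at least $1/k$ times the sum of the squares of these $kp$ entries. Thus

$$
n\mathcal I_kR\ge p\beta^2\ge p-2Rd,
$$

which is the lower bound in (3.3).

### B.3 Rank two

We begin with two geometric facts. First, if $E$ is symmetric and $Q=\operatorname{Top}_2(P+E)$, then

$$
|Q-P|^2\le|E|^2+8|E|^4.\tag{B.2}
$$

Indeed, $Q$ is a nearest rank-two projector to $P+E$, so $|Q-P|\le2|E|$. It commutes with $P+E$, so

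$$
|E|^2\ge|QE-EQ|^2=|QP-PQ|^2=2\sum_i\sin^2\vartheta_i\cos^2\vartheta_i\ge|Q-P|^2-\tfrac12|Q-P|^4.
$$

Second, for $0<x\le1$, the least number of balls $\{L(Q,\cdot)\le x\}$ covering $\mathcal P_{d,2}$ lies between $(c/x)^p$ and $(C/x)^p$ (Szarek, 1998). The invariant probability measure $\nu$ therefore gives every such ball mass at most $(Cx)^p$. It follows that $\int e^{-sL(Q,P)}\nu(dP)\le(Cp/s)^p$. For $P\sim\nu$ and any estimate $Q$, the variational formula for relative entropy, applied to $-sL$ with $s=p/\mathbb EL$, gives

$$
I(P;Q)\ge p\log\frac1{C\,\mathbb EL(Q,P)}.\tag{B.3}
$$

Let $\alpha$ be large, and let $\widetilde P$ be a symmetrized estimator with risk $R$. We may assume $R\le1/\alpha$, since otherwise $R\ge r_n(d,2)$. Lemma A.2 and (B.3) exclude $R=0$.

Draw $P\sim\nu$ and then $m$ independent blocks $\mathcal D_1,\dots,\mathcal D_m$. Each block contains $n$ observations and the randomization needed by $\widetilde P$. Let $Q_i$ be the leading projector of the average of the first $i$ block estimates. By (B.1), $Q_i=\operatorname{Top}_2(P+E_i)$, where $\beta\ge1-3R$ and $\beta E_i$ is a mean of $i$ centered matrices. Given $P$, these are independent and bounded, with second moment at most $4R$. Hence

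$$
\mathbb E|E_i|^2\le\frac{4R}{\beta^2i},\qquad \mathbb E|E_i|^4\le C\Big(\frac{R^2}{i^2}+\frac R{i^3}\Big).
$$

By (B.2),

$$
\mathbb EL(Q_i,P)\le R_i:=\frac Ri\Big(1+CR+\frac C{i^2}\Big).
$$

Mutual information is at most the mean divergence from any reference law. For the first block, use the uniform mixture over a net of loss radius $R$. For block $i+1$, use the law indexed by $Q_i$. Lemma A.2 and Jensen's inequality give

$$
I(P;\mathcal D_1)\le p\log(C/R)+n\Omega(R),\qquad
I(P;\mathcal D_{i+1}\mid\mathcal D_1,\dots,\mathcal D_i)\le n\Omega(R_i).
$$

By the chain rule and (B.3) applied to $Q_m$, these terms sum to at least $p\log\{m/(CR)\}$. Since $R_i\ge R/m$, we conclude that

$$
p(\log m-C)\le\frac{nR}{4\pi^2}\log^2\Big(\frac{C_1m}R\Big)\{(1+CR)\log m+C\}.
$$

Put $y=\log(1/R)\ge\ell$ and choose $m=\lceil e^{\sqrt y}\rceil$. Then

$$
4\pi^2p/n\le Ry^2(1+C/\sqrt y).
$$

Because $p/n\ge1/(12\alpha)$, this implies $e^y\le C\alpha y^2$, and so $y\le\ell+C\log\ell$. Substituting back, and using $\log(n/d)=\ell+\log4$, gives $R\ge(1-C/\sqrt\ell)\,r_n(d,2)$.

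### B.4 Rank one

Fix $0<\varepsilon<1/10$ and put $\delta=\alpha^{-9/10}$. Here and in Appendix C.5, limits are taken as $\alpha\to\infty$ at fixed $\varepsilon$, uniformly in $d$.

From a paired-rule estimator with maximal risk $R$, we construct an estimator in $\mathcal F_{(1+2\varepsilon)n}$. Randomly split its points into $\mathcal F_{\varepsilon n}$ and $\mathcal F_{(1+\varepsilon)n}$. Let $w_0$ be the centroid from the first part. In the second part replace $s$ by $s+\xi^\top w_0$, which changes the parameter to $v=w-w_0$.

Retain each translated point with probability $e^{-s^2/2}$. This leaves a Poisson number, with mean $2(1+\varepsilon)n$, of standard Gaussian inputs labeled by $(1,v)$. Except with probability $e^{-c\varepsilon^2n}$ there are at least $2n$. Form $n$ random pairs and multiply the labels in each pair by an independent fair sign. These are paired-rule data for the line through $(1,v)$. Let $\widehat P$ be the resulting estimate.

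The off-diagonal block of the true projector is $\Psi(v)=v/(1+|v|^2)$, and the loss is at least $|\widehat P_{21}-\Psi(v)|^2$. The map $\Psi$ sends the ball of radius $\delta$ onto a ball, with a $(1+C\delta^2)$-Lipschitz inverse. Project $\widehat P_{21}$ onto the image ball and invert to get $\widehat v$. If there were too few points, set $\widehat v=0$. Output $w_0+\widehat v$.

When $|v|>\delta$, the error is at most $2|v|$. Writing $\bar w=\operatorname{centroid}(\mathcal C)$, Lemma A.3 gives

$$
\frac{\kappa_d}{(1+2\varepsilon)^2n^2}\le(1+C\delta^2)R+e^{-c\varepsilon^2n}+\frac4{\varepsilon^2n^2}\,\mathbb E\big[|\bar w|^2;|\bar w|>\varepsilon d\alpha^{1/10}\big].
$$

The last two terms are $o(n^{-2})$. Letting $\alpha\to\infty$ and then $\varepsilon\downarrow0$ proves the lower bound.

## C PROOF OF THE UPPER BOUNDS

We may assume that $\alpha$ exceeds a large absolute constant. For smaller $\alpha$, random guessing gives the upper bound in (3.3).

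### C.1 The pilot

For unit $x$, the product $(x^\top z)(x^\top z')$ is subexponential with an absolute constant. Bernstein's inequality on a $1/4$-net of the sphere shows that the moment matrix of $n_0$ observations satisfies

$$
\mathbb P(\|M-\lambda P\|>t)\le2\cdot9^de^{-cn_0t^2},\qquad0<t\le1.\tag{C.1}
$$

For $Q=\operatorname{Top}_k(M)$, Weyl's inequality gives $\|(I-Q)M\|\le\|M-\lambda P\|$. Hence $\delta:=\|Q-P\|=\|(I-Q)P\|\le2\|M-\lambda P\|/\lambda$. With $n_0\ge\varepsilon n$, it follows that

$$
\mathbb P(\delta>t)\le2\exp\{d(\log9-c\varepsilon\alpha t^2)\},\qquad
\mathbb E\delta^4\le C(\varepsilon\alpha)^{-2}.\tag{C.2}
$$

At most $\min(k,p)$ principal angles are nonzero. Thus any two rank-$k$ projectors obey

$$
L(Q,P)\le(2p/d)\|Q-P\|^2.\tag{C.3}
$$

### C.2 Bias and variance of the correction

Let $k\ge2$ and condition on a pilot with $\delta\le1/2$. The estimator does not depend on the frame chosen for $Q$, so we use the frames and notation of Appendix A.2. Since $V^\top T=0$, we have $(V+T)^\top(V+T)\succeq I$. Also $QU=V\cos\Theta$. Therefore

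$$
kL(\widehat P,P)\le|(I-P)(V+T)|^2\le|V+T-U(\cos\Theta)^{-1}|^2=|T-(I-Q)U(\cos\Theta)^{-1}|^2.
$$

Under $\gamma$, the matrix $(I-Q)Z$ is independent of $B$. Gaussian integration by parts in its coordinates is valid because $g\in W^{1,3/2}(\gamma)$ and $\psi$ is bounded. It gives

$$
\mathbb E_PT=(I-Q)UJ/j_h,\qquad J=\mathbb E_\gamma[\nabla g(A)\psi(B)^\top].
$$

Since $|(I-Q)U|^2=kL(Q,P)$, the bias–variance decomposition yields

$$
\mathbb E[L(\widehat P,P)\mid Q]\le\big\|J/j_h-(\cos\Theta)^{-1}\big\|^2L(Q,P)+\frac{pv}{Nkj_h^2},\tag{C.4}
$$

where

$$
v=\max_{|e|=1,\ Qe=0}\mathbb E_\gamma\big[g(A)\,|\psi(B)Z^\top e|^2\big].
$$

If $g(A)$ is replaced by $g(B)$ in this expectation, it becomes $\mathbb E_\gamma[g|\psi|^2]\le kj_h$. We will also use $\|(\cos\Theta)^{-1}-I\|\le C\delta^2$ and, from (A.3),

$$
J-j_hI=\mathbb E_\gamma\big[\nabla g(A)\{\psi(B)-\psi(A)\}^\top\big].\tag{C.5}
$$

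### C.3 Rank at least three

By Lemma A.1, $j_h\ge c/k^2$ and $|\psi|\le C/(h\sqrt k)$, and $\psi$ has Lipschitz constant at most $C/(h^2k)$. For unit $x,y$, Hölder's inequality with (A.3) and (A.6) gives

$$
|x^\top(J-j_hI)y|\le\|x^\top\nabla g\|_{3/2}\,\|y^\top\{\psi(B)-\psi(A)\}\|_3\le\frac{C\delta}{h^2k^2}.
$$

In the same way,

$$
v\le kj_h+\frac C{h^2k}\|g(A)-g(B)\|_{3/2}\le kj_h(1+C\delta h^{-2}).
$$

Insert these bounds in (C.4) and apply (C.3). On $\{\delta>1/2\}$ the loss is at most $2p/d\le32(p/d)\delta^4$. Hence

$$
\mathbb EL(\widehat P,P)\le\frac p{Nj_h}(1+Ch^{-2}\mathbb E\delta)+C\frac pd\,h^{-4}\mathbb E\delta^4.
$$

With (4.3) we have $h=\varepsilon^2$ and $\varepsilon\alpha=\varepsilon^{-10}$. Thus $h^{-2}\mathbb E\delta\le C\varepsilon$ and $h^{-4}\mathbb E\delta^4\le C\varepsilon/\alpha$. Moreover $Nj_h\ge(1-C\varepsilon)n\mathcal I_k$ by (A.4), and $p/(d\alpha)\le Cp/(n\mathcal I_k)$. This proves the upper bound in (3.3).

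### C.4 Rank two

Put $\delta_0=\ell^2/\sqrt\alpha$ and $\eta=\ell^{-4}$. By (C.2), $\mathbb P(\delta>\delta_0)\le\alpha^{-2}$. Condition on a pilot with $\delta\le\delta_0$. From (A.5),

$$
j_h\ge\frac{\ell^2}{4\pi^2}\Big(1-C\frac{\log\ell}\ell\Big).\tag{C.6}
$$

Under $\gamma$, the four entries of $A-B$ are Gaussian with variance at most $2\delta_0^2$. Since $\eta h=\ell\delta_0$, the event $\mathcal G=\{|A-B|\le\eta h\}$ fails with probability at most $Ce^{-c\ell^2}$. By Hölder's inequality, its complement contributes at most $Ch^{-2}e^{-c\ell^2}\le\eta$ to $v$ and to the norm of (C.5).

On $\mathcal G$, suppose the segment from $A$ to $B$ meets the support of $\psi$. Then $\sigma\ge\max\{h,\sigma(A)/2\}$ along the whole segment. Lemma A.1 therefore gives, everywhere on $\mathcal G$,

$$
|\psi(A)-\psi(B)|\le C\eta\,\frac{\mathbf 1\{\sigma(A)\ge h\}}{\sigma(A)},\qquad
g(A)\le(1+C\eta)g(B)\ \text{ if }\psi(B)\ne0.
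$$

Using $|\nabla g|\le C/\rho$ and (A.5), we obtain $\|J-j_hI\|\le C\eta j_h$ and $v\le2j_h(1+C\eta)$. Now (C.4) and (C.6) give

$$
\mathbb EL(\widehat P,P)\le(1+C\eta)\frac p{Nj_h}+C\eta^2\delta_0^2+\alpha^{-2}\le\Big(1+C\frac{\log\ell}\ell\Big)r_n(d,2).
$$

The last step uses $r_n(d,2)\asymp1/(\alpha\ell^2)$ and $\eta^2\delta_0^2=1/(\alpha\ell^4)$.

### C.5 Rank one

Fix $0<\varepsilon<1/10$, and put $\delta=\alpha^{-9/10}$ and $\Lambda=d\alpha^{-1/2}$. Reserve $m=\lfloor\varepsilon n\rfloor$ pairs for a pilot and $m$ pairs for selection. The remaining pairs form the main sample.

**The pilot.** Each line predicts the product of the two labels in a pair. A line at angle $\vartheta\le\pi/2$ from the truth errs with probability

$$
q(\vartheta)=2(\vartheta/\pi)(1-\vartheta/\pi).
$$

Choose a line uniformly among those that predict every pilot product correctly. By (A.8), its angle from the truth exceeds $\arctan\delta$ with probability at most

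$$
2(C\alpha)^d\exp(-c\varepsilon d\alpha^{1/10})=o(\alpha^{-2}).
$$

Condition on a successful pilot and use coordinates in which it is spanned by $e_1$. The true line is spanned by $(1,w)$ with $|w|\le\delta$. Call $\operatorname{sgn}(s+\xi^\top w)$ the *oriented label* of an input $(s,\xi)$. In each pair, the product of the oriented labels is observed.

**Completion.** Put $t=(1-3\varepsilon)n$. Take an independent Poisson number of inputs, with mean $2t$, from the start of the main sample. There are enough inputs except with probability $e^{-c\varepsilon^2n}$, in which case we output the pilot. For the analysis, extend the input sequence indefinitely.

Add an independent Poisson process of artificial inputs with intensity $2t\{\varphi(0)-\varphi(s)\}\,ds\,\gamma(d\xi)$. The union has the law of $\Pi_t$. The centroid $w_*$ of its cell containing $w$ therefore satisfies

$$
\mathbb E|w_*-w|^2=\kappa_d/t^2.\tag{C.7}
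$$

**A short list.** Call each main-sample pair, and each artificial input, a *unit*. The *leader* of unit $i$ is its input with the largest $|s|$, and its *margin* $\mu_i$ is that value. Guess that each leader has oriented label $\operatorname{sgn}(s)$. Let $F_*$ be the set of units where the guess is wrong. Together with the observed products, $F_*$ determines all oriented labels, and hence $w_*$.

The mean number of units with margin in $d\mu$ is at most $Cn\mu\,d\mu$. For pairs this follows from the density of the larger of two absolute Gaussians. For artificial inputs it follows from $\varphi(0)-\varphi(\mu)\le C\mu$. Given its margin, a unit lies in $F_*$ with probability at most $\bar\Phi(\mu_i/\delta)$, because $\xi$ is independent of the first coordinates.

Assign unit $i$ the cost $c_i=1+\mu_i/\delta$. Integrating over the margin gives

$$
\mathbb E\sum_{i\in F_*}c_i+\mathbb E\sum_ie^{-c_i}\le Cn\delta^2=C\Lambda\alpha^{-3/10}.
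$$

Thus both sums are at most $\Lambda$, except with probability $C\alpha^{-3/10}$.

List all sets $F$ of units with total cost at most $\Lambda$. On the preceding event, the list contains $F_*$ and has size at most

$$
e^\Lambda\prod_i(1+e^{-c_i})\le e^{2\Lambda}.
$$

For each listed $F$, reverse the guesses in $F$ and complete the labels using the observed products. If these labels define a bounded cell of $\Pi_t$, project its centroid onto the ball of radius $\delta$. Otherwise use zero. Each resulting vector $v$ gives a candidate line through $(1,v)$. All candidates are within angle $2\delta$ of the truth, and the candidate from $F_*$ is within angle $|w_*-w|$.

**Selection.** Output a candidate that mispredicts the fewest products in the selection sample. Let $\widehat\vartheta$ be its angle from the truth.

If $\Lambda<1$, there is only one candidate and no selection error. Otherwise put $x=\Lambda\alpha^{1/4}$. By Bernstein's inequality, every candidate's error count is within $\varepsilon mq(\vartheta)+Cx/\varepsilon$ of its mean $mq(\vartheta)$, except with probability $2e^{2\Lambda-x}\le2e^{2-\alpha^{1/4}}$. On the candidates, $q(\vartheta)=(2\vartheta/\pi)(1+O(\delta))$. Also $x/n=\alpha^{-5/4}$. In both cases, for large $\alpha$,

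$$
\widehat\vartheta\le(1+3\varepsilon)|w_*-w|+C\varepsilon^{-2}\alpha^{-5/4}
$$

outside an event of probability $C\alpha^{-3/10}$. That event contributes at most $C\delta^2\alpha^{-3/10}=C\alpha^{-21/10}$ to the risk.

Include the pilot failure, and use (C.7) and $\kappa_d/n^2\ge c\alpha^{-2}$. This gives

$$
R_n^*(d,1)\le\Big(\frac{1+3\varepsilon}{1-3\varepsilon}+o(1)\Big)^2\frac{\kappa_d}{n^2}.
$$

Letting $\varepsilon\downarrow0$ completes the proof of Theorem 3.1. □

### C.6 Proof of Corollary 3.2

In the three cases of (1.1), $r_nd/p$ has order $1/\alpha$, $1/(\alpha\log^2\alpha)$ and $1/\alpha^2$. This proves sufficiency. If $\alpha$ is bounded along a subsequence, increase $n$ to $\alpha_0dk^2$ for a large fixed integer $\alpha_0$. Monotonicity in $n$ and Theorem 3.1 show that $R_n^*d/p$ stays bounded away from zero there.

Estimate the rank by the position of the largest gap between consecutive eigenvalues of $M$, and run the estimator for that rank. The rank is correct when $\|M-\lambda P\|<\lambda/4$. By (C.1), for large $\alpha$ this fails with probability at most $2e^{-c\alpha d}$. The loss is at most $d$ and $r_n\ge c/(d\alpha^2)$, so the added risk is $o(r_n)$. □

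## D THE MOMENT ESTIMATOR AND THE RECOVERY THRESHOLD

Throughout this appendix, $k\to\infty$ and $k/d\to0$.

### D.1 Risk of the moment estimator

**Lemma D.1.** *If $8n/(\pi^2dk^2)\to\tau\in(1,\infty)$, the risk of $\operatorname{Top}_k(M)$ tends to $1/\tau$.*

*Proof.* Take $P=\operatorname{diag}(I_k,0)$. Matrix errors $o(1)$ below are in operator norm and in probability. Arrange the $2n$ signed inputs as columns, with upper block $\mathsf A$ and lower block $\Xi$. Then $\Xi$ is standard Gaussian and independent of $\mathsf A$, and $\mathsf A\mathsf A^\top/(2n)=I+o(1)$. If $\mathsf J$ is the permutation matrix swapping the members of every pair, then

$$
H:=\sqrt{2n/d}\,M=\frac1{\sqrt{2nd}}\begin{bmatrix}\mathsf A\\\Xi\end{bmatrix}\mathsf J\begin{bmatrix}\mathsf A\\\Xi\end{bmatrix}^\top.
$$

The proof of (C.1), applied in dimension $k$, gives $H_{11}=\sqrt\tau I+o(1)$.

Condition on $\mathsf A$. The matrix $O=\mathsf J\mathsf A^\top(\mathsf A\mathsf A^\top)^{-1/2}$ has orthonormal columns. Thus $\Gamma=\Xi O/\sqrt d$ has iid $N(0,1/d)$ entries, and $H_{21}=\Gamma+o(1)$.

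Let $\Gamma'$ be an independent copy of $\Gamma$. Then $\widetilde\Xi=\Xi+\sqrt d(\Gamma'-\Gamma)O^\top$ is standard Gaussian and independent of $\Gamma$. Since $\|\widetilde\Xi\mathsf JO\|=O_{\mathbb P}(\sqrt d)$, replacing $\Xi$ by $\widetilde\Xi$ changes $H_{22}$ by $O_{\mathbb P}(\sqrt{d/n})=o(1)$. Diagonalizing $\mathsf J$, we obtain

$$
H=\begin{bmatrix}\sqrt\tau I&\Gamma^\top\\\Gamma&W\end{bmatrix}+o(1),\qquad W=\frac{G_1G_1^\top-G_2G_2^\top}{\sqrt{2nd}},
$$

where $G_1,G_2$ are standard Gaussian $p\times n$ matrices, independent of each other and of $\Gamma$.

Since $n/d\to\infty$, each matrix $(G_iG_i^\top-nI)/\sqrt{nd}$ has bounded norm in probability and a limiting semicircle law on $[-2,2]$ (Bai and Yin, 1988). Independent orthogonally invariant matrices with these properties are asymptotically free (Collins and Śniady, 2006). Hence $W$ has the same limiting law.

To bound $\|W\|$ we use the Slepian–Gordon inequalities (Gordon, 1985). For continuous $f$ on the unit sphere, $\xi\sim N(0,I_p)$, and either choice of sign, they give

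$$
\mathbb E\max_x\{f(x)\pm|G_1^\top x|\}\le\mathbb E\max_x\{f(x)+\xi^\top x\}\pm\mathbb E|G_1^\top e_1|.
$$

Applying this conditionally, once with each sign, shows that $\mathbb E\max_x(|G_1^\top x|-|G_2^\top x|)\le\sqrt{2p}$. This maximum has bounded variance by Gaussian concentration, and $\|G_i\|=(1+o(1))\sqrt n$. Factoring the difference of squares, and using that $W$ and $-W$ have the same law, gives $\|W\|\le2+o(1)$.

We finish with the usual resolvent calculation (Benaych-Georges and Nadakuditi, 2011). Put $\zeta=\sqrt\tau+1/\sqrt\tau>2$ and $S=(\zeta I-W)^{-1}$. Conditionally on $W$, Bernstein's inequality on a net in $\mathbb R^k$ gives $\Gamma^\top S^q\Gamma=d^{-1}\operatorname{tr}(S^q)I+O_{\mathbb P}(\sqrt{k/d})$ for $q=1,2$. The semicircle integrals then yield

$$
\Gamma^\top S\Gamma=\tau^{-1/2}I+o(1),\qquad \Gamma^\top S^2\Gamma=(\tau-1)^{-1}I+o(1).
$$

For the stacked matrix $F=[I_k;S\Gamma]$, it follows that $HF=\zeta F+o(1)$ and $F^\top F=\frac\tau{\tau-1}I+o(1)$.

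By interlacing, all eigenvalues of $H$ after the first $k$ are at most $2+o(1)$. Thus $\operatorname{Top}_k(H)$ is within $o(1)$ of the projector onto the range of $F$. That projector has loss $1-k^{-1}\operatorname{tr}\{(F^\top F)^{-1}\}\to1/\tau$. The loss is bounded, so its mean converges as well. □

### D.2 Two information bounds

Put $K_P=g(U^\top Z)-1=(2/\pi)\arcsin r$, where $r=a^\top b/(|a||b|)$. Under $\gamma$, the variable $r$ is independent of the lengths and $\|r\|_6\le C/\sqrt k$. Moreover $|a||b|/k-1$ has $L^2$ norm at most $C/\sqrt k$. Hence

$$
\mathbb E_\gamma K_P=0,\qquad\|K_P\|_6\le Ck^{-1/2},\qquad\|K_P-\lambda z^\top Pz'\|_2\le C/k.
$$

In particular, $\mathbb E_\gamma K_PK_Q=\lambda^2\operatorname{tr}(PQ)+O(k^{-3/2})$.

For $x>-1$ we have $|\log(1+x)-x+x^2/2|\le|x|^3/\min(1,1+x)$. By (A.1), $\|1/g\|_2\le C$ for $k\ge4$. Expanding the logarithms gives, uniformly in $\beta\in[0,1]$,

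$$
\begin{aligned}
\mathbb E_\gamma\Big[(1+K_P)\log\frac{1+K_P}{1+\beta K_Q}\Big]
&=\tfrac12\mathbb E_\gamma(K_P-\beta K_Q)^2+O(k^{-3/2})\\
&=\frac2{\pi^2k}\big\{1-2\beta(1-L(Q,P))+\beta^2\big\}+O(k^{-3/2}).
\end{aligned}
$$

Give $P$ the invariant prior $\nu$, and let $I_n$ be its mutual information with $n$ observations. The Bayes estimate $Q_i$ from the first $i\ge0$ observations has Bayes risk at most $R_i^*$. Predict the next observation by the density $1+(1-R_i^*)K_{Q_i}$. The chain rule gives

$$
I_n\le\frac2{\pi^2k}\sum_{i=0}^{n-1}\{1-(1-R_i^*)^2\}+O(nk^{-3/2}).\tag{D.1}
$$

For the reverse bound, fix $Q$ and let $U$ be a uniform frame. The determinant $D=\det\{U^\top(I-Q)U\}$ has Wilks' distribution: it is a product of independent $\mathrm{Beta}((p-i+1)/2,k/2)$ variables, $1\le i\le k$. The arithmetic–geometric mean inequality gives $D\le L(Q,P)^k$. With $s=(p-k)/2$,

$$
\int L(Q,P)^{-ks}\,\nu(dP)\le\prod_{i=1}^k\frac{\mathrm B((k-i+1)/2,k/2)}{\mathrm B((p-i+1)/2,k/2)}\le\Big(\frac\pi{\mathrm B(p/2,k/2)}\Big)^k=e^{o(kd)}.
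$$

The variational formula for relative entropy and Jensen's inequality now give

$$
I_n\ge\frac{k(d-2k)}2\log\frac1{R_n^*}-o(kd).\tag{D.2}
$$

### D.3 Proof of Theorem 3.3

Set $n(\tau)=\lfloor\tau\pi^2dk^2/8\rfloor$. Along an arbitrary subsequence of dimensions, define

$$
b(\tau)=\liminf\big(1-R^*_{n(\tau)}\big),\qquad b_0(\tau)=(1-1/\tau)_+.
$$

The function $b$ is nondecreasing, and $b\ge b_0$ by Lemma D.1.

Fix $t>1$. Combine (D.1) and (D.2) at $n=n(t)$ and divide by $kd$. Lemma D.1 and Fatou's lemma give

$$
\frac12\log t\le\frac14\int_0^t(1-b^2)\,d\tau.
$$

Direct integration gives $\int_0^t(1-b_0^2)\,d\tau=2\log t+1/t$. Consequently

$$
0\le\int_0^t(b^2-b_0^2)\,d\tau\le1/t.
$$

Letting $t\to\infty$ shows that $b=b_0$ almost everywhere. Equality holds for all $\tau>0$, since $b$ is monotone and $b_0$ is continuous. The subsequence was arbitrary, so $R^*_{n(\tau)}\to\min(1,1/\tau)$.

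Finally, take any sequence of sample sizes, and pass to a subsequence on which $8n/(\pi^2dk^2)$ converges in $[0,\infty]$. A finite limit is covered by the preceding result and monotonicity in $n$. An infinite limit is covered by (3.3) and $k^2\mathcal I_k\to8/\pi^2$. This proves uniformity in $n$. The moment estimator attains the risk for limits in $(1,\infty)$ by Lemma D.1, and for limits in $[0,1]$ because the loss never exceeds one. □
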